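# A sharp threshold-averaged bound for sample minimization of buffered probability of exceedance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample average approximation (SAA) of the minimal buffered probability of exceedance is biased downwards. At a fixed threshold the bias does not vanish uniformly over distributions. We show that a sharp distribution-free bound holds after integration over thresholds. Let the loss be integrable, convex and positively homogeneous in $d$ unconstrained variables, and let the threshold be a linear function of these variables. Integrated over all such thresholds, $N$ times the SAA value dominates a binomial count from which at most $d$ is deducted. The deduction has an explicit law, and linear losses attain the bound. For uniformly Lipschitz losses the average bias is therefore at most $d/N$, and the worst asymptotic constant is $d/2$. We also treat constraints, and Conditional Value-at-Risk minimization for losses of recourse type.

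**Keywords:** Stochastic programming; Buffered probability of exceedance; Sample average approximation; Bias; Mixed volumes

## 1. Introduction

The *buffered probability of exceedance* (bPOE) of a random loss is the mass of the upper tail whose mean equals a given threshold. It inverts the Conditional Value-at-Risk (CVaR) of Rockafellar and Uryasev (2000) and extends the buffered failure probability of Rockafellar and Royset (2010). For convex losses its minimization reduces to a convex problem (Mafusalov & Uryasev, 2018), which in practice is solved on a sample of size $N$.

Mafusalov, Shapiro and Uryasev (2018) studied the resulting estimates. They showed that the bias is negative, and that for rare events the estimate is often zero. For an exponential loss they found the leading term of the bias to be $-1/(2N)$, independently of the rate and the threshold. This suggests a question. Is there a distribution-free limit on how optimistic the estimate can be, and which convex losses are the worst?

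At a fixed threshold there is no such limit. Let $X$ equal $1/\varepsilon$ with probability $\varepsilon<1/2$, and zero otherwise. Its bPOE at threshold 2 is $1/2$, but the estimate vanishes with probability $(1-\varepsilon)^N$.

The answer changes when we integrate over thresholds. Let the loss be integrable, convex and positively homogeneous in $z\in\mathbb R^d$. Let $\vartheta(x)$ be its minimal bPOE at the threshold $\langle x,z\rangle$, and let $\hat\vartheta_N(x)$ be the sample value. A simplified form of the main result is

$$\int_{\mathbb R^d}\mathsf{Prob}\{N\hat\vartheta_N(x)\ge k\}\,dx\ \ge\ \int_{\mathbb R^d}\mathsf{Prob}\{\mathrm{Bin}(N,\vartheta(x))\ge k+d\}\,dx,\qquad k=1,\dots,N. \tag{1.1}$$

In this sense optimization over $d$ variables costs at most $d$ observations. The full statement replaces $d$ by an explicit random deduction and is an equality for linear losses. No density, smoothness or uniqueness of solutions is assumed.

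The sign of the SAA bias is classical (Mak, Morton, & Wood, 1999). Existing distribution-free results involve ordinary probabilities. Campi and Garatti (2008) and Ramponi and Campi (2018) control violation probabilities of sample solutions. Hayakawa, Lyons and Oberhauser (2023) estimate, through halfspace depth, the sample size at which a point enters a random convex hull. By the example above, such pointwise results have no counterpart in terms of bPOE alone.

For linear losses $\vartheta$ is the zonoid depth of Koshevoy and Mosler (1997). Its integrated moment of order $d+1$ is governed by the determinant formula of Vitale (1991), and Koshevoy and Mosler (1998) bounded volumes of random convex hulls through lift zonoids. The linear case can be handled by counting facets, in the manner of Efron (1965), and serves here to show sharpness. The contribution of this paper is the inequality for convex losses, at every level, of which we know no earlier version. Its proof applies Lindeberg's replacement method to the lift expectation of Diaye, Koshevoy and Molchanov (2019).

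Section 2 sets up the problem, and Section 3 proves the replacement lemma. The main theorems are in Section 4. Section 5 deals with bias and constraints. Section 6 treats CVaR minimization, with an illustration for exponential variables.

## 2. Buffered probability with a vector threshold

For an integrable random variable $X$ and $p\in(0,1]$, let

$$\bar p_t(X):=\inf_{a\ge0}\mathbb E[a(X-t)+1]_+,\qquad \mathsf{CVaR}_{1-p}(X):=\inf_{t\in\mathbb R}\{t+p^{-1}\mathbb E[X-t]_+\}.$$

This is the form of bPOE that Mafusalov et al. (2018) use in optimization. It differs from their definition only when $t$ is an atom at the essential supremum. Recall that CVaR is continuous and nonincreasing in $p$. As a function of $X\in L^1$ it is monotone, sublinear and $p^{-1}$-Lipschitz.

Throughout, $\bar G(z,\xi)$ is finite, convex and positively homogeneous in $z\in\mathbb R^d$, and measurable in $\xi$. We assume that

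$$\mathbb E\rho(\xi)<\infty,\qquad\text{where }\rho(\xi):=\max_{\|z\|\le1}|\bar G(z,\xi)|.$$

Thus $\bar G(\cdot,\xi)$ is the support function $h_{C(\xi)}$ of a compact convex set $C(\xi)$. The loss is called *linear* if $C(\xi)$ is a single point w.p.1. For $x\in\mathbb R^d$ and an iid sample $\xi^1,\dots,\xi^N$, put

$$\vartheta(x):=\inf_{z}\mathbb E[\bar G(z,\xi)-\langle x,z\rangle+1]_+,\qquad \hat\vartheta_N(x):=\inf_z\frac1N\sum_{j=1}^N[\bar G(z,\xi^j)-\langle x,z\rangle+1]_+ . \tag{2.1}$$

By homogeneity, $\vartheta(x)=\inf_z\bar p_{\langle x,z\rangle}(\bar G(z,\xi))$.

**Remark 1.** Consider the piecewise affine loss $G(y,\xi)=\max_i\{\langle b_i(\xi),y\rangle+c_i(\xi)\}$ of Mafusalov et al. (2018, Section 5), with nonnegative integrable coefficients and $y\in\mathbb R^n_+$. Take $d=n+1$ and $\bar G(z,\xi)=\max_i\langle(b_i,c_i),z_+\rangle$, where $z_+$ is the coordinatewise positive part. For $x\ge0$, replacing $z$ by $z_+$ does not increase the objectives in (2.1). The substitution $z=(ay,a)$ then gives

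$$\vartheta(u,t)=\inf_{y\ge0}\bar p_{\,t+\langle u,y\rangle}(G(y,\xi)),\qquad (u,t)\ge0 .$$

Outside the orthant both values in (2.1) vanish. The case $n=0$ is the estimation of bPOE of a nonnegative random variable.

The level sets $D_p:=\{x:\vartheta(x)\ge p\}$ and $\hat D_p:=\{x:\hat\vartheta_N(x)\ge p\}$ come from sections of convex sets in $\mathbb R^{d+1}$. Call the first coordinate $\omega_0$ of $\omega\in\mathbb R^{d+1}$ its *height*. Consider the pyramid

$$T(\xi):=\operatorname{conv}\big(\{0\}\cup(\{1\}\times C(\xi))\big),\qquad h_{T(\xi)}(t,z)=[t+\bar G(z,\xi)]_+ .$$

Let $Z$ be the compact convex set with $h_Z=\mathbb Eh_T$. Write $T_j:=T(\xi^j)$ and $\hat Z:=T_1+\dots+T_N$.

**Lemma 2.1.** *For $p\in(0,1]$, the section of $Z$ at height $p$ is $pD_p$, and*

$$h_{D_p}(z)=\mathsf{CVaR}_{1-p}(\bar G(z,\xi)). \tag{2.2}$$

*For $\kappa\in(0,N]$, the section of $\hat Z$ at height $\kappa$ is $\kappa\hat D_{\kappa/N}$.*

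**Proof.** The point $p(1,x)$ lies in $Z$ iff $p(t+\langle x,z\rangle)\le\mathbb E[t+\bar G(z,\xi)]_+$ for all $(t,z)$. Only pairs with $t+\langle x,z\rangle>0$ matter. Normalizing this quantity to one gives the condition $\vartheta(x)\ge p$. Minimizing over $t$ instead gives the condition $\langle x,z\rangle\le\mathsf{CVaR}_{1-p}(\bar G(z,\xi))$ for all $z$. The right hand side is sublinear in $z$, and (2.2) follows. The last assertion is the first one applied to the empirical distribution. □

We next define the variable with which $N\hat\vartheta_N$ will be compared. Write $(m)_r:=m(m-1)\cdots(m-r+1)$. Let $B_r$ be the density of the sum of $r$ independent uniform variables on $[0,1]$, with $B_1=\mathbf 1_{(0,1]}$. For $\kappa>0$, put

$$w_{m,r}(\kappa):=\frac{(m-1)_r}{\kappa^{r}}B_{r+1}(\kappa-m+r+1)\qquad(m\ge1,\ r\ge0),$$

$$f_{m,r}(\kappa):=\frac{(m)_{r+1}}{\kappa^{r+1}}B_r(\kappa-m+r)\qquad(m\ge0,\ r\ge1).$$

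Set $H_{m,0}:=m$, and $H_{m,r}:=0$ for $m\le r$. For $m>r\ge1$, let $H_{m,r}$ have density $f_{m,r}$.

**Lemma 2.2.** *The variables $H_{m,r}$ are well defined, $m-r\le H_{m,r}\le m$, and*

$$\mathsf{Prob}\{H_{m,r}\ge\kappa\}=\sum_{i=1}^m w_{i,r}(\kappa),\qquad\kappa>0. \tag{2.3}$$

*Moreover, $m-\mathbb EH_{m,r}\to r/2$ as $m\to\infty$.*

**Proof.** The case $r=0$ is immediate. For $r\ge1$, the standard B-spline recursions

$$B_{r+1}'(y)=B_r(y)-B_r(y-1),\qquad rB_{r+1}(y)=yB_r(y)+(r+1-y)B_r(y-1)$$

give $-w_{m,r}'=f_{m,r}-f_{m-1,r}$ almost everywhere. Hence $\int_\kappa^\infty f_{m,r}=\sum_{i\le m}w_{i,r}(\kappa)$. On $(0,1)$ we have $w_{r+1,r}=1$, and the other $w_{i,r}$ vanish. So for $m>r$ the function $f_{m,r}$ is a probability density on $[m-r,m]$. It is the product of a density symmetric about $m-r/2$ and a factor that tends to one uniformly on this interval. This gives the limit. □

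Let $M_p\sim\mathrm{Bin}(N,p)$, and let $Y_{p,r}$ have the law of $H_{m,r}$ conditionally on $M_p=m$. Then

$$M_p-r\le Y_{p,r}\le M_p. \tag{2.4}$$

Denote by $U_{(m)}$ the $m$-th smallest of $N$ independent uniform variables on $[0,1]$, and by $\beta_m$ its density. Since $\mathsf{Prob}\{M_p\ge m\}=\mathsf{Prob}\{U_{(m)}\le p\}$, formula (2.3) gives

$$\mathsf{Prob}\{Y_{p,r}\ge\kappa\}=\sum_{m=r+1}^Nw_{m,r}(\kappa)\,\mathsf{Prob}\{U_{(m)}\le p\}. \tag{2.5}$$

## 3. Replacement of one observation

We use standard facts on mixed volumes $V$ and mixed area measures $S$ (Schneider, 2014, Sections 2.5, 3.4 and 5.1). The notation $L[j]$ means that the argument $L$ is repeated $j$ times. For compact convex sets in $\mathbb R^{d+1}$, the measure $S(L_1,\dots,L_d)$ on the unit sphere is nonnegative, symmetric, Minkowski linear in each argument and weakly continuous. The measure $S(L[d])$ is the surface area measure of $L$, and

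$$\int h_{L_0}\,dS(L_1,\dots,L_d)=(d+1)V(L_0,\dots,L_d).$$

Mixed volumes are nonnegative and monotone. A mixed volume is positive iff its arguments contain segments with linearly independent directions. We call a convex body *smooth* if it is of class $C^2_+$. Smooth bodies are dense in the Hausdorff metric and closed under addition.

For $\lambda\in\mathbb R$, put

$$I(L):=\int_Le^{\lambda\omega_0}\,d\omega,\qquad \gamma_j:=\int_0^1\theta^je^{\lambda\theta}\,d\theta .$$

As a function of $\lambda$, $I(L)$ is the Laplace transform of the section volumes of $L$.

For a smooth body $A$, let $\ell_A(\nu)$ be the height of its boundary point $\nabla h_A(\nu)$ with outer normal $\nu$. Let $W$ also be smooth. As $s\ge0$ increases, the boundary point $\nabla h_A(\nu)+s\nabla h_W(\nu)$ of $A+sW$ moves with normal velocity $h_W(\nu)$. Therefore

$$\partial_sI(A+sW)=\sum_{j=0}^d\binom dj s^j\int h_W\,e^{\lambda(\ell_A+s\ell_W)}\,dS(W[j],A[d-j]). \tag{3.1}$$

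For a pyramid $T=T(\xi)$ we claim that

$$I(A+T)=I(A)+\sum_{j=0}^d\binom dj\gamma_j\int h_T\,e^{\lambda\ell_A}\,dS(T[j],A[d-j]). \tag{3.2}$$

Indeed, take smooth $W_i\to T$ and unit vectors $\nu_i\to\nu$. If $h_T(\nu)>0$, the face of $T$ with normal $\nu$ lies at height one. All limit points of $\nabla h_{W_i}(\nu_i)$ belong to this face, so $\ell_{W_i}(\nu_i)\to1$. If $h_T(\nu)=0$, then $h_{W_i}(\nu_i)\to0$. Hence $h_{W_i}e^{\lambda s\ell_{W_i}}\to h_Te^{\lambda s}$, uniformly on the sphere and in $s\in[0,1]$. Integrating (3.1) over $[0,1]$ and passing to the limit gives (3.2).

The replacement of $m$ observations by their mean is expressed by the functional

$$\mathcal D_mg:=(1+\gamma_0\partial_s)^mg(s)\big|_{s=0}.$$

We have $(1+\gamma_0\partial_s)(e^{\lambda ps}g)=e^{\lambda ps}(1+\gamma_0\lambda p+\gamma_0\partial_s)g$ and $\gamma_0\lambda=e^\lambda-1$. Consequently

$$\mathcal D_m(s^ke^{\lambda ps})=(m)_k\,\gamma_0^k\,(1-p+pe^\lambda)^{m-k}. \tag{3.3}$$

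This is zero for $k>m$. For $k\le m$ and $p\in[0,1]$, it is $(m)_k$ times the Laplace transform of the sum of a $\mathrm{Bin}(m-k,p)$ variable and $k$ uniform variables, all independent.

For compact convex $L$ and $W$, define

$$J_m(L,W):=\mathcal D_m\big[s\mapsto I(L+sW)\big].$$

To justify this definition, fix $\lambda$. For smooth $L,W$ in a fixed ball, (3.1) extends $I(L+sW)$ to an entire function of $s$, with bounds on compact sets that do not depend on $L,W$. The functional $I$ is continuous in the Hausdorff metric. By Vitali's theorem, the extension therefore exists for all compact convex $L,W$, and $J_m$ is continuous and locally bounded.

Let $\mathcal P$ be the set of Laplace transforms of finite nonnegative measures on $[-1,2N+1]$. It is closed under sums and under mixtures of finite total mass. By weak compactness it is also closed under finite pointwise limits.

**Lemma 3.1.** *Suppose that $\rho(\xi)$ is bounded. Let $L$ be a compact convex set with heights in $[0,N]$, and let $0\le m<N$. Then, as a function of $\lambda$,*

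$$\mathbb EJ_m(L+T,Z)-J_{m+1}(L,Z)\in\mathcal P. \tag{3.4}$$

*For a linear loss this difference is zero.*

**Proof.** Take smooth $L'$ close to $L$, with heights in $[-1,N+1]$, and smooth $W$ close to $Z$. By a small affine change of the height we can arrange that $0\le\ell_W\le1$. Apply (3.2) to $A=L'+sW$, for which $\ell_A=\ell_{L'}+s\ell_W$. This gives

$$I(L'+T+sW)=I(L'+sW)+\sum_{j=0}^d\binom dj\gamma_jR_j(s), \tag{3.5}$$

where

$$R_j(s):=\sum_{k=0}^{d-j}\binom{d-j}k\int h_T\,e^{\lambda\ell_{L'}}\,s^ke^{\lambda s\ell_W}\,dS(T[j],W[k],L'[d-j-k]).$$

By (3.3), $\mathcal D_m$ acts on $R_j$ by replacing $s^ke^{\lambda s\ell_W}$ with $(m)_k\gamma_0^k(1-\ell_W+\ell_We^\lambda)^{m-k}$. Since $h_T\ge0$ and $0\le\ell_W\le1$, it follows that $\gamma_j\mathcal D_mR_j\in\mathcal P$ for every $j$.

The term $R_0$ depends on $T$ only through the factor $h_T$, whose mean is $h_Z$. With $h_W$ in place of this factor, it would equal $\partial_sI(L'+sW)$ by (3.1). Hence, for fixed $\lambda$,

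$$\mathbb E\,\mathcal D_mR_0=\mathcal D_m\partial_sI(L'+sW)+O(\|h_Z-h_W\|_\infty),$$

uniformly for $L',W$ in a fixed ball. Apply $\mathcal D_m$ to (3.5), take expectations, and use $\mathcal D_m(1+\gamma_0\partial_s)=\mathcal D_{m+1}$. We obtain

$$\mathbb EJ_m(L'+T,W)-J_{m+1}(L',W)=\sum_{j=1}^d\binom dj\gamma_j\,\mathbb E\,\mathcal D_mR_j+O(\|h_Z-h_W\|_\infty).$$

The sum belongs to $\mathcal P$. Letting $L'\to L$ and $W\to Z$ proves (3.4).

For a linear loss $T$ is a segment. Then for $j\ge1$ the nonnegative measure $h_T\,dS(T[j],\dots)$ has total mass $(d+1)V(T,T,\dots)=0$, so the sum vanishes. □

## 4. Lower bound for the SAA estimator

We first prove a geometric form of the result. It allows a deterministic term $h_Q(z)$, such as a penalty, to be added to the loss. By (2.2) this changes $D_p$ into $D_p+Q$, and $\hat D_p$ into $\hat D_p+Q$. Writing $|\cdot|$ for Lebesgue measure, we have

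$$|D_p+Q|=\sum_{r=0}^dv_r(p),\qquad v_r(p):=\binom drV(D_p[r],Q[d-r]),$$

where the mixed volumes are taken in $\mathbb R^d$.

**Theorem 4.1.** *Suppose that $\mathbb E\rho(\xi)<\infty$, and let $Q\subset\mathbb R^d$ be nonempty, compact and convex. Then for every $\kappa\in(0,N]$,*

$$\mathbb E|\hat D_{\kappa/N}+Q|\ \ge\ \sum_{r=0}^d\sum_{m=r+1}^Nw_{m,r}(\kappa)\,\mathbb Ev_r(U_{(m)}). \tag{4.1}$$

*Equality holds if $\bar G$ is linear.*

**Proof.** Suppose first that $\rho$ is bounded. Fix $\tau>0$, and put $L_0:=\{0\}\times\tau Q$ and $L_i:=L_{i-1}+T_i$. Apply Lemma 3.1 conditionally on $L_{i-1}$, with $m=N-i$, and sum over $i=1,\dots,N$. The sum telescopes to

$$\mathbb EI(L_0+\hat Z)-J_N(L_0,Z)\in\mathcal P. \tag{4.2}$$

By Lemma 2.1, the first term is the Laplace transform of the function $\kappa\mapsto\mathbb E|\kappa\hat D_{\kappa/N}+\tau Q|$ on $(0,N]$. The same lemma gives

$$I(L_0+sZ)=\int_0^1e^{\lambda ps}\,|spD_p+\tau Q|\,s\,dp=\sum_{r=0}^d\tau^{d-r}\int_0^1s^{r+1}e^{\lambda ps}p^rv_r(p)\,dp .$$

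The functions $p^rv_r(p)$ are bounded, so (3.3) applies under the integral. Terms with $r\ge N$ disappear, and $J_N(L_0,Z)$ is the Laplace transform of

$$\kappa\mapsto\sum_{r=0}^d\tau^{d-r}\sum_{k=0}^{N-r-1}B_{r+1}(\kappa-k)\int_0^1(N)_{r+1}\binom{N-r-1}{k}p^{k+r}(1-p)^{N-r-1-k}v_r(p)\,dp .$$

With $m=k+r+1$, the factor multiplying $v_r(p)$ in the integral equals $(m-1)_r\beta_m(p)$. A compactly supported signed measure is determined by its Laplace transform. So (4.2) implies that, for almost every $\kappa\in(0,N]$,

$$\mathbb E|\kappa\hat D_{\kappa/N}+\tau Q|\ \ge\ \sum_{r=0}^d\tau^{d-r}\kappa^r\sum_{m=r+1}^Nw_{m,r}(\kappa)\,\mathbb Ev_r(U_{(m)}).$$

Both sides are left continuous in $\kappa$, so this holds for all $\kappa\in(0,N]$ and all $\tau>0$. Taking $\tau=\kappa$ gives (4.1). For a linear loss the difference in (4.2) is zero, and equality holds.

In general, apply the bounded case to the law of $\xi$ conditioned on $\rho(\xi)\le R$, and let $R\to\infty$. The left hand side is

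$$\mathsf{Prob}\{\rho\le R\}^{-N}\,\mathbb E\big[|\hat D_{\kappa/N}+Q|\,\mathbf 1\{\max_j\rho(\xi^j)\le R\}\big],$$

which tends to the left hand side of (4.1) by monotone convergence. By (2.2), the conditioned level sets converge to $D_p$ and lie in the ball of radius $\mathbb E\rho/p$. So the conditioned functions $v_r$ converge and are bounded by a constant times $p^{-r}$. Since $\mathbb EU_{(m)}^{-r}<\infty$ for $m>r$, the right hand side converges by dominated convergence. □

**Theorem 4.2.** *Suppose that $\mathbb E\rho(\xi)<\infty$. Then the following holds.*

*(i) For every $N\ge1$ and $\kappa\in(0,N]$,*

$$\int_{\mathbb R^d}\mathsf{Prob}\{N\hat\vartheta_N(x)\ge\kappa\}\,dx\ \ge\ \int_{\mathbb R^d}\mathsf{Prob}\{Y_{\vartheta(x),d}\ge\kappa\}\,dx. \tag{4.3}$$

*In particular, (1.1) holds.*

*(ii) If the loss is linear, then (4.3) is an equality for every $\kappa$.*

*(iii) Suppose that $N\ge d$ and that no fixed hyperplane contains $C(\xi)$ w.p.1. If (4.3) is an equality for every $\kappa$, then the loss is linear.*

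**Proof.** Take $Q=\{0\}$ in Theorem 4.1, so that only $r=d$ contributes. By Fubini's theorem, the left hand sides of (4.1) and (4.3) agree, and $\mathbb E|D_{U_{(m)}}|=\int\mathsf{Prob}\{U_{(m)}\le\vartheta(x)\}\,dx$. Now (i) and (ii) follow from (2.5) and (2.4).

For (iii), multiply (4.3) by $\kappa^d$ and integrate over $\kappa$. By Lemma 2.1 the left hand side becomes $\mathbb E|\hat Z|$. The form of $f_{m,d}$ gives $\mathbb EH_{m,d}^{d+1}=(m)_{d+1}$, and hence $\mathbb EY_{p,d}^{d+1}=(N)_{d+1}p^{d+1}$. So the right hand side becomes

$$\frac{(N)_{d+1}}{d+1}\int\vartheta(x)^{d+1}dx=(N)_{d+1}|Z|<\infty .$$

Expand $|\hat Z|$ into mixed volumes of the $T_j$. By independence and linearity, the terms with distinct indices have total expectation $(N)_{d+1}|Z|$. The other terms are nonnegative, so equality forces

$$0=\mathbb EV(T_1,T_1,T_2,\dots,T_d)=\mathbb EV(T,T,Z[d-1]).$$

The hyperplane condition means that $Z$ has nonempty interior. Therefore $T$ is a segment w.p.1. □

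**Remark 2.** The level $\kappa=1$ concerns rare events. The set $\hat D_{1/N}$ is the convex hull of $C(\xi^1),\dots,C(\xi^N)$, and the estimate is zero exactly when $x$ lies outside it. For $N>d$ the theorem bounds the volume of the convex hull of iid random convex sets:

$$\mathbb E\Big|\operatorname{conv}\bigcup_{j=1}^NC(\xi^j)\Big|\ \ge\ \mathbb E|D_{U_{(d+1)}}| .$$

## 5. Bias of the optimal value

In this section $\rho(\xi)\le\bar\rho$ w.p.1 for a constant $\bar\rho$. Let $K$ be the smallest closed convex set that contains $C(\xi)$ w.p.1. By (2.2), $D_p\to K$ as $p\downarrow0$, so $K$ is the closure of $\{\vartheta>0\}$. Denote by $\vartheta^Q$ and $\hat\vartheta^Q_N$ the values (2.1) for the loss $\bar G+h_Q$. Consider the integrated bias

$$\mathcal B_N(Q):=\int_{\mathbb R^d}\big(\vartheta^Q(x)-\mathbb E\hat\vartheta_N^Q(x)\big)\,dx .$$

The integrand is nonnegative, because the expectation of an infimum is at most the infimum of the expectations.

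**Theorem 5.1.** *Suppose that $\rho(\xi)\le\bar\rho$ w.p.1. Let $Q$ be nonempty, compact and convex, and put $\Lambda:=V(K,(K+Q)[d-1])$. Then the following holds.*

*(i) $\mathcal B_N(Q)\le d\Lambda/N$ for every $N$. In particular, $\mathcal B_N(\{0\})\le d|K|/N$.*

*(ii) $\limsup_{N\to\infty}N\mathcal B_N(Q)\le d\Lambda/2$. If $\bar G$ is linear, then $N\mathcal B_N(Q)\to d\Lambda/2$.*

*(iii) Let $\vartheta_{\mathcal Z}$ and $\hat\vartheta_{\mathcal Z,N}$ be the values (2.1) with $z$ restricted to a closed convex cone $\mathcal Z$. Then the average of $\vartheta_{\mathcal Z}(x)-\mathbb E\hat\vartheta_{\mathcal Z,N}(x)$ over the ball $\|x\|\le R$ is at most*

$$\frac dN\cdot\frac{\bar\rho}{R}\Big(1+\frac{2\bar\rho}{R}\Big)^{d-1}.$$

**Proof.** Let $\mu_r$ be the measure on $(0,1]$ with $\mu_r([p,1])=v_r(p)$. Its total mass is $\binom drV(K[r],Q[d-r])$. By (2.5), the right hand side of (4.1) equals $\sum_r\int\mathsf{Prob}\{Y_{p,r}\ge\kappa\}\,\mu_r(dp)$. Integration over $\kappa\in(0,N]$ gives

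$$N\int\mathbb E\hat\vartheta^Q_N(x)\,dx\ \ge\ \sum_{r=0}^d\int\mathbb EY_{p,r}\,\mu_r(dp).$$

Also $\int\vartheta^Q(x)\,dx=\int_0^1|D_p+Q|\,dp=\sum_r\int p\,\mu_r(dp)$. Hence

$$N\mathcal B_N(Q)\ \le\ \sum_{r=0}^d\int\mathbb E[M_p-Y_{p,r}]\,\mu_r(dp), \tag{5.1}$$

with equality for linear $\bar G$. By (2.4) the integrand lies in $[0,r]$. By Lemma 2.2 it tends to $r/2$ for every $p>0$. Finally,

$$\sum_{r=0}^dr\binom drV(K[r],Q[d-r])=\partial_t|tK+Q|\,\Big|_{t=1}=d\Lambda .$$

This proves (i) and, by bounded convergence, (ii).

For (iii), let $Q$ be the intersection of the polar cone of $\mathcal Z$ with the ball of radius $R+\bar\rho$. Then $h_Q(z)=(R+\bar\rho)\operatorname{dist}(z,\mathcal Z)$. For $\|x\|\le R$, the function $\bar G(\cdot,\xi)-\langle x,\cdot\rangle$ is $(R+\bar\rho)$-Lipschitz. So projecting $z$ onto $\mathcal Z$ does not increase the penalized objective, and the penalized and constrained values agree on this ball. The integral of the bias over the ball is thus at most $\mathcal B_N(Q)$. The sets $K$ and $K+Q$ lie in balls of radii $\bar\rho$ and $R+2\bar\rho$, and the claim follows from (i) and monotonicity of mixed volumes. □

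**Remark 3.** For a standard exponential variable, $\bar p_x(X)=\min\{1,e^{1-x}\}$. Take $d=1$ as in Remark 1. Although the loss is unbounded, $\vartheta$ is integrable, and integrating (4.3) over $\kappa$ still gives (5.1) with $Q=\{0\}$. Here $\mathbb EH_{m,1}=m(m-1)\ln\frac m{m-1}=m-\frac12+O(1/m)$ for $m\ge2$. So the integrand in (5.1) is $\frac12+O(1/(Np))$, and it is also at most $Np$. The resulting bound on the integrated bias is $(\frac12\ln N+O(1))/N$. This matches the value $1/(2N)$ of Mafusalov et al. (2018), taken over the range of thresholds where $N\bar p_x(X)\ge1$.

The constant $1/2$ is not universal pointwise. For a uniform variable, formula (2.22) of that paper gives $1/3$.

## 6. Optimization of CVaR and an illustration for exponential variables

Theorem 4.1 also applies to losses that are not homogeneous. Let $\Delta\subset\mathbb R^n$, $n\ge1$, be a compact convex set with nonempty interior. Let $G(y,\xi)$ be convex in $y\in\mathbb R^n$ and measurable in $\xi$, and suppose that

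$$|G(y,\xi)-h_\Delta(y)|\le c(\xi)\ \text{ for all }y,\qquad\mathbb Ec(\xi)<\infty. \tag{6.1}$$

This holds for recourse costs $G(y,\xi)=h_\Delta(y-\xi)$ with integrable $\xi$, such as the multi-product newsvendor cost. Average the optimal value over a price vector $u$ uniformly distributed on $\Delta$:

$$F(p):=\frac1{|\Delta|}\int_\Delta\inf_y\big\{\mathsf{CVaR}_{1-p}(G(y,\xi))-\langle u,y\rangle\big\}\,du .$$

Let $\hat F_N(p)$ be the same quantity for the empirical distribution.

**Theorem 6.1.** *Suppose that (6.1) holds, and let $k$ be an integer with $1\le k\le N-n-1$. Then*

$$F(k/N)\ \ge\ \mathbb E\hat F_N(k/N)\ \ge\sum_{m=k+1}^{k+n+1}w_{m,n+1}(k)\,\mathbb EF(U_{(m)})\ \ge\ \mathbb EF(U_{(k+n+1)}). \tag{6.2}$$

**Proof.** The first inequality is the usual sign of the SAA bias. Put $d=n+1$. The weights $w_{m,d}(k)$ vanish unless $k<m\le k+d$, and by (2.3) their sum is $\mathsf{Prob}\{H_{k+d,d}\ge k\}=1$. As $F$ is nonincreasing, the last inequality follows.

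For the middle inequality, suppose first that $c\le R$. Then the conjugate $G^*(\cdot,\xi)$ has domain $\Delta$, and $|G^*|\le R$ there. Take

$$C(\xi):=\{(u,t):u\in\Delta,\ -R\le t\le-G^*(u,\xi)\}.$$

Its support function at $(y,a)$ equals $aG(y/a,\xi)$ for $a>0$, and $h_\Delta(y)+R|a|$ for $a\le0$. By (2.2), $D_p$ is the set constructed in the same way from the function $y\mapsto\mathsf{CVaR}_{1-p}(G(y,\xi))$. Thus

$$|D_p|=|\Delta|\,(R+F(p)),\qquad|\hat D_p|=|\Delta|\,(R+\hat F_N(p)).$$

Apply (4.1) with $Q=\{0\}$. The constant $R$ cancels because the weights sum to one.

In general, replace $G(\cdot,\xi)$ by $h_\Delta$ on the event $c(\xi)>R$. This changes $F(p)$ and $\mathbb E\hat F_N(p)$ by at most $p^{-1}\mathbb E[c\,\mathbf 1\{c>R\}]$. Since $\mathbb EU_{(m)}^{-1}<\infty$ for $m\ge2$, we can let $R\to\infty$. □

We now show that for $k=1$ the index $k+n+1$ in (6.2) cannot be lowered. Let $\xi_0,\dots,\xi_n$ be independent standard exponential variables, and let

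$$G(y,\xi):=\max_{0\le i\le n}(y_i+\xi_i),\qquad y_0:=0 .$$

Then (6.1) holds with $\Delta=\{u\ge0:u_1+\dots+u_n\le1\}$. Write $u_0:=1-u_1-\dots-u_n$ and $\eta_m:=1+\frac12+\dots+\frac1m$.

For $k=1$ the empirical CVaR is the sample maximum, and the SAA value is $\sum_iu_i\max_j\xi_i^j$. Hence

$$\mathbb E\hat F_N(1/N)=\eta_N .$$

For the true problem, put $\sigma:=\sum_ie^{y_i}$. Then $1-\exp(-\sigma e^{-t})\le\mathsf{Prob}\{G>t\}\le\sigma e^{-t}$. Integrating the corresponding bounds on quantiles gives

$$\mathsf{CVaR}_{1-p}(G)=\ln\sigma+1-\ln p+O(p),$$

uniformly in $y$. The infimum of $\ln\sigma-\langle u,y\rangle$ is the entropy $-\sum_iu_i\ln u_i$, whose average over $\Delta$ is $\eta_{n+1}-1$. So $F(p)=\eta_{n+1}-\ln p+O(p)$. Since $-\mathbb E\ln U_{(m)}=\eta_N-\eta_{m-1}$, for fixed $n$ we obtain

$$\mathbb EF(U_{(n+2)})=\eta_N+O(1/N),\qquad \mathbb EF(U_{(n+1)})=\eta_N+\frac1{n+1}+O(1/N).$$

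Thus the lower bound in (6.2) is attained up to $O(1/N)$, and for large $N$ it fails with $U_{(n+1)}$ in place of $U_{(n+2)}$.
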